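# Universal Portfolios for Noisy Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio of noisy optimization solvers should converge as fast as the best of them. Good solvers reach a simple regret far below $n^{-1/2}$, the accuracy with which $n$ evaluations can compare two points. In this regime, existing guarantees require the regret curves of all the solvers to be regular.

We remove every assumption on the solvers. For objective functions that grow like a power of the distance to their optimum, we construct a portfolio that attains the best slope among countably many arbitrary solvers. As a consequence, a single algorithm has, on every such function, a slope at least as good as that of every polynomial-time solver. We also determine the cost. Almost surely, it is a factor $2$ on the distance and a factor $M$ on the budget for $M$ solvers, and neither factor can be reduced. In expectation, a budget factor $\lambda_n$ is achievable if and only if $\lambda_n/\log n\to\infty$. The portfolio has to use the positions of the recommended points: selection based on fitness values, with or without lag, can guarantee only one slope steeper than $-1/2$, fixed in advance.

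## 1 Introduction

In noisy optimization, one looks for the minimum of a function whose values, or fitness values, are observed with random errors. A solver is judged by its simple regret, the gap between the value of its recommendation and the optimal value. A regret of order $n^{-\alpha}$ after $n$ evaluations gives slope $-\alpha$ on a log-log plot. We call $\alpha$ the *exponent*.

A portfolio receives several solvers as black boxes and divides the evaluations among them. We call it *universal* if it attains the exponent of its best solver, whatever the solvers are. Starting from the work of Cauwet, Liu, Rozière and Teytaud [5], we construct universal portfolios and determine what they cost.

### 1.1 Noisy optimization

The attainable exponent depends on properties that the user rarely knows. For strongly convex functions of smoothness $\beta\ge2$, suitably tuned gradient estimates give the exponent $(\beta-1)/\beta$ [7, 19, 2]; see [22] for recent results. Exponents above $1$ are possible when the noise vanishes at the optimum [3]. On multimodal functions, these solvers may fail altogether. Portfolios are therefore attractive, and many of the exponents at stake exceed $1/2$.

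### 1.2 Algorithm selection

**Validation.** The simplest portfolio reevaluates the recommendations and keeps the best one. Wrappers such as POO and GPO [10, 20] also compare averaged fitness values. Their bounds contain an estimation error of order at least $n^{-1/2}$, so they do not transfer exponents above $1/2$.

**Lag.** The algorithms NOPA and INOPA of [5] pass this threshold. They compare old recommendations, which are easier to tell apart, and follow the current recommendation of the winner. They attain the best exponent, with a shift of at most $\log M$ on the log-log plot, if each of the $M$ solvers almost surely has regret $(1+o(1))C_i m^{-\alpha_i}$. The more general hypothesis of [5] still forbids a solver from alternating forever between good and bad phases.

**Irregular solvers.** The power-law assumption fails even in very simple cases. Take $f(x)=(x-x^*)^2$ with Gaussian noise, and estimate $x^*$ by averaging observations of $(f(-1)-f(1))/4$. After $m$ evaluations, $m$ times the regret is proportional to the square of a normalized random walk. Its lower limit is $0$ and its upper limit is $\infty$. About a solver applied outside its intended class, usually nothing is known.

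**Information sharing.** The conclusion of [5] asks which information is worth sharing within a portfolio. We show that pooling the *positions* of the recommendations changes the attainable exponents. The solvers themselves need not be modified.

**Adaptive estimation and bandits.** Countably many estimators can be mixed when the loss can be assessed well enough from the data, as in density estimation [21]. Otherwise, the standard tool is Lepski's method [13] or the intersection of confidence intervals [9]. These rely on an ordered family of estimators with known error bounds, which we do not have. Our projections are a variant of that idea, and our logarithmic lower bound is related to the inequality of Brown and Low [4]. For cumulative regret, portfolios and limits on adaptation are studied in [1, 15], and putative regret bounds are tested and eliminated in [18].

**Universal search and restarts.** Dividing time among all programs is Levin's idea [14], and universal restart schedules are due to [16]. Both rely on recognizing a correct answer, which is the missing ability here. We also borrow the enumeration of unrefuted hypotheses [8], the counting of past faults [6], and the robust center of [17, 12]. Our lower bounds nest infinitely many perturbations in one instance, a classical device recently used for optimization in [11].

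The contributions are as follows.

1. Countably many arbitrary solvers can be combined without loss of exponent, almost surely (Theorem 1) and in expectation (Theorem 2), on functions with power growth around the optimum.
2. One algorithm attains every exponent that any solver of a countable family attains, even if that solver succeeds only with small probability (Theorem 3).
3. We characterize all the guarantees available to portfolios that only compare fitness values. None of these portfolios is universal (Theorem 4).
4. The overheads in Theorems 1 and 2 are optimal (Theorems 6 and 7). When the upper and lower growth orders differ, we find the exact loss of exponent (Theorem 5).

### 1.3 Outline of this paper

Section 2 presents the algorithms and their guarantees. Section 3 proves the matching impossibility results. Section 4 discusses limitations and further work.

## 2 Algorithms and analysis

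Sections 2.1 and 2.2 set up the framework. Section 2.3 defines two portfolios, and Section 2.4 analyzes them.

### 2.1 Notations

The domain is $\mathcal D=[-1,1]^d$, with the Euclidean norm. An evaluation at $x$ returns an independent draw from a distribution depending only on $x$, with mean $f(x)$ and variance at most $\sigma^2$. The constant $\sigma$ is unknown.

We write $B(c,\rho)$ for a closed ball and $\Pi_B$ for the projection onto a ball $B$. "Eventually" means for all sufficiently large indices, and "a.s." means almost surely.

### 2.2 Definitions and criteria

**Definition 1 (Growth).** For $0<p\le q$, the class $\mathcal G(p,q)$ consists of the measurable functions $f$ for which there are $x^*\in\mathcal D$ and $c_1,c_2>0$ with
$$c_1\|x-x^*\|^q\le f(x)-f(x^*)\le c_2\|x-x^*\|^p\qquad(x\in\mathcal D).$$
A function is *round* if it belongs to $\mathcal G(p,p)$ for some $p$.

A round function may be nonsmooth and may have many local minima. For instance, a continuous function is round if its global minimum is unique and interior, and the function is $C^2$ near it with a nondegenerate Hessian. Our algorithms do not know $p,q,c_1,c_2$.

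A *solver* is any randomized procedure that makes evaluations and, after each of them, recommends a point of $\mathcal D$. The solvers are indexed by $\{1,\dots,M\}$ or by the positive integers. Solver $i$ recommends $\tilde x_{i,m}$ after $m$ evaluations.

**Definition 2 (Portfolios).** A *portfolio* may start independent runs of its solvers, advance them, and make evaluations of its own. It observes search points, noisy values and recommendations, but not the internal states of the solvers. Its recommendation after $n$ evaluations in total is $y_n\in\mathcal D$.

A *selection portfolio* does not see coordinates. It knows points only by their labels (solver, run, index) and observes only noisy values. It may reevaluate or output any recommendation produced so far.

NOPA and INOPA without sharing are selection portfolios. So is any bandit or racing method whose arms are the solvers.

**Simple regret criterion.** Put
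$$SR_{i,m}=f(\tilde x_{i,m})-\inf f,\qquad SR_n=f(y_n)-\inf f.$$
These are random variables. The *exponent* of a nonnegative sequence $(u_n)$ is $\liminf_n(-\log u_n)/\log n$, with $-\log 0=\infty$. We denote the exponents of $(SR_{i,m})_m$ and $(SR_n)_n$ by $\gamma_i$ and $\gamma$. To compare constants, we use
$$L_a(y)=\limsup_n n^a\|y_n-x^*\|,\qquad L_a(\tilde x_i)=\limsup_m m^a\|\tilde x_{i,m}-x^*\|.$$

**Definition 3 (Guarantee).** Let $\varphi:(0,\infty)\to[0,\infty)$. A portfolio *guarantees* $\varphi$ on a class of functions if, for every function in the class, all solvers and every $\alpha>0$,
$$\big(\text{some solver has }\gamma_i\ge\alpha\text{ a.s.}\big)\ \Longrightarrow\ \gamma\ge\varphi(\alpha)\text{ a.s.}$$

**Definition 4 (Claims).** Fix a countable set $\mathcal R$ of positive nonincreasing sequences that contains $m\mapsto Cm^{-a}$ for all positive rationals $C,a$. A *claim* is a triple $(i,r,\ell)$, where $i$ is a solver, $r\in\mathcal R$ and $\ell$ is a positive integer. We fix an enumeration of all claims.

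Informally, the claim says that solver $i$ is within $r(m)$ of the optimum for all $m\ge\ell$. The set $\mathcal R$ may also contain exponential rates, or rates with logarithmic factors.

### 2.3 Portfolio algorithms

Both portfolios use two subroutines.

**The pilot $\pi_k$.** Let $K=\lfloor2^{k/(3d)}\rfloor$ and $b=\lfloor2^{k/3}\rfloor$. Divide $\mathcal D$ into $K^d$ equal cubes. At each center, compute the median of $b$ averages of $b$ fresh evaluations each. Let $\pi_k$ be a center with the smallest median. This costs at most $2^k$ evaluations.

**The cascade.** Given a point $u$ and a list of balls $B_1,\dots,B_J$, return $\Pi_{B_1}\circ\cdots\circ\Pi_{B_J}(u)$. The first ball in the list is applied last. An empty list returns $u$.

#### 2.3.1 One run per solver: UNOPA

> **Algorithm 1: Universal Noisy Optimization Portfolio Algorithm (UNOPA).**
>
> Input: weights $w_i>0$ with $\sum_iw_i\le1$. For $t=4,5,\dots$:
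>
> 1. Let $k=\lfloor\log_4t\rfloor$. If $t=4^k$, compute $\pi_k$.
> 2. Advance each solver $i$ to $N_i=\lfloor w_it\rfloor$ evaluations.
> 3. Among the first $t$ claims, retain each $(i,r,\ell)$ such that $\ell\le N_i$ and
> $$\|\tilde x_{i,m}-\pi_k\|\le r(m)+1/k\quad\text{for all }\ell\le m\le N_i.$$
> 4. Recommend the cascade of $\pi_k$ through the balls $B(\tilde x_{i,N_i},r(N_i))$ of the retained claims, listed in the order of the enumeration.

Only finitely many $N_i$ are nonzero. The point $y_n$ is the last recommendation issued within $n$ evaluations, and is arbitrary before the first one.

**Effect of the lag.** The pilot is much less accurate than a good solver, so a violation of a claim is typically detected long after it occurs. This plays the role of the lag of [5]. Meanwhile, the cascade limits the damage: a false claim cannot move the output far from the ball of an earlier true claim, once the false claims before that one have been rejected.

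#### 2.3.2 Several runs per solver: Replicated UNOPA

The *robust center* of a finite list of points is a member of the list that minimizes the radius of the smallest ball centered at it and containing more than half of the list.

> **Algorithm 2: Replicated UNOPA.**
>
> Input: positive integers $\omega_k\to\infty$. For $k=1,2,\dots$:
>
> 1. Compute $\pi_k$. Let $R_k=k\omega_k^3$ and $m_k=\lfloor2^k/(k\omega_k^4)\rfloor$.
> 2. For each solver $i\le\omega_k$, make $R_k$ fresh independent runs of length $m_k$. If $m_k\ge1$, let $\hat x_i$ be the robust center of their last recommendations.
> 3. Among the first $k$ claims, retain each $(i,r,\ell)$ such that $i\le\omega_k$, $\ell\le m_k$ and, for every $\ell\le m\le m_k$, a fraction at least $3/4-1/\omega_k$ of the runs satisfy
> $$\|\tilde x_{i,m}-\pi_k\|\le r(m)+1/k.$$
> 4. Output the cascade of $\pi_k$ through the balls $B(\hat x_i,3r(m_k))$ of the retained claims, listed in the order of the enumeration.

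Stage $k$ costs at most $2^{k+1}$ evaluations, so it ends within $2^{k+2}$ evaluations in total. Its output is used as $y_n$ for $2^{k+2}\le n<2^{k+3}$.

### 2.4 Theoretical analysis

#### 2.4.1 Preliminary

**Lemma 1.** *If $f\in\mathcal G(p,q)$, then eventually $\mathbb P(\|\pi_k-x^*\|>1/k)\le\exp(-2^{k/4})$.*

*Proof.* By Chebyshev's inequality, an average of $b$ evaluations has error above $2\sigma/\sqrt b$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, all the medians have error at most $2\sigma/\sqrt b$, except with probability $K^de^{-b/8}$. This is eventually below $\exp(-2^{k/4})$.

Some center lies within $\sqrt d/K$ of $x^*$. Outside the exceptional event we therefore have
$$c_1\|\pi_k-x^*\|^q\le4\sigma/\sqrt b+c_2(\sqrt d/K)^p,$$
and the right side decreases exponentially in $k$. ∎

**Lemma 2.** *Let $y$ be the cascade of $u\in\mathcal D$ through balls $B_1,\dots,B_J$ centered in $\mathcal D$. Then $y\in\mathcal D$. If $x^*\in B_1\cap\dots\cap B_j$ and $B_j$ has radius $\rho$, then $\|y-x^*\|\le2\rho$.*

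*Proof.* Each projection moves the point along a segment towards a center, and $\mathcal D$ is convex. After the projection onto $B_j$, the point is within $2\rho$ of $x^*$. The remaining projections are nonexpansive and fix $x^*$. ∎

#### 2.4.2 The $\log(M)$-shift for arbitrary solvers

**Theorem 1 (Almost sure universality).** *Let $f\in\mathcal G(p,q)$, and run UNOPA with any finite or countable family of solvers. Almost surely, the following statements hold for every solver $i$.*

*(i) For every $r\in\mathcal R$, if eventually $\|\tilde x_{i,m}-x^*\|\le r(m)$, then eventually*
$$\|y_n-x^*\|\le2\,r\big(\lfloor w_i(n-3\sqrt n)\rfloor\big).$$

*(ii) For every rational $a>0$, $L_a(y)\le2w_i^{-a}L_a(\tilde x_i)$.*

*(iii) $\gamma\ge(p/q)\gamma_i$. In particular, $\gamma\ge\sup_i\gamma_i$ if $f$ is round.*

*Proof.* By Lemma 1 and the Borel–Cantelli lemma, a.s. $\|\pi_k-x^*\|\le1/k$ eventually. Fix such an outcome. Call $(i,r,\ell)$ *true* if $\|\tilde x_{i,m}-x^*\|\le r(m)$ for all $m\ge\ell$, and *false* otherwise.

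**Step 1: each claim is eventually classified correctly.** By the triangle inequality, a true claim is eventually retained, and its ball then contains $x^*$. For a false claim, there are $m\ge\ell$ and $\varepsilon>0$ with $\|\tilde x_{i,m}-x^*\|=r(m)+\varepsilon$. It is rejected whenever the pilot is within $1/k$ of $x^*$, $N_i\ge m$ and $2/k<\varepsilon$.

**Step 2: proof of (i).** The hypothesis provides a true claim $(i,r,\ell)$. Only finitely many claims precede it. Eventually, it is retained and all retained claims before it are true. By Lemma 2, the recommendation of iteration $t$ is then within $2r(\lfloor w_it\rfloor)$ of $x^*$.

The iterations up to $t$ cost at most $t+2\sqrt t$ evaluations. Hence iteration $\lceil n-3\sqrt n\rceil$ is completed within $n$ evaluations. Since $r$ is nonincreasing, (i) follows.

**Step 3: proof of (ii) and (iii).** For (ii), apply (i) to $r(m)=Cm^{-a}$ for each rational $C>L_a(\tilde x_i)$. For (iii), take a rational $0<a<\gamma_i/q$. The lower growth bound gives $\|\tilde x_{i,m}-x^*\|\le m^{-a}$ eventually. By (i) and the upper growth bound, $SR_n=O(n^{-pa})$. Let $a$ increase to $\gamma_i/q$. ∎

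With $M$ solvers and equal weights, (ii) reads
$$L_a(y)\le2M^a\min_iL_a(\tilde x_i).\tag{1}$$
Up to the factor $2$, this is the $\log(M)$-shift of [5], with no assumption on the solvers.

#### 2.4.3 Expected regret

**Theorem 2 (Universality in expectation).** *Suppose that $\lambda_n/\log n\to\infty$. There is a sequence $(\omega_k)$, depending only on $(\lambda_n)$, for which Replicated UNOPA has the following properties, for every $f\in\mathcal G(p,q)$ and every finite or countable family of solvers.*

*(i) If $r\in\mathcal R$ and some solver eventually satisfies $\mathbb P(\|\tilde x_{i,m}-x^*\|\le r(m))\ge3/4$, then for every $A>0$,*
$$\mathbb P\big(\|y_n-x^*\|>6\,r(\lceil n/\lambda_n\rceil)\big)=O(n^{-A}).$$

*(ii) If $p=q$ and $\alpha/p$ is a positive rational, then*
$$\mathbb E\,SR_{i,m}=O(m^{-\alpha})\text{ for some }i\ \Longrightarrow\ \mathbb E\,SR_n=O\big((\lambda_n/n)^\alpha\big).\tag{2}$$

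*Proof.* Decreasing $\lambda_n$ strengthens the statement, so assume $\lambda_n\le\log^2n$. Let $\Lambda_k$ be the minimum of $\lambda_n$ over $2^{k+2}\le n<2^{k+3}$, and set
$$\omega_k=\max\{1,\lfloor(\Lambda_k/(16k))^{1/4}\rfloor\}.$$
Then $\omega_k\to\infty$. For large $k$ and $n$ in this range, $m_k\ge\lfloor2n/\lambda_n\rfloor\ge\lceil n/\lambda_n\rceil$.

Now call $(i,r,\ell)$ *true* if $\mathbb P(\|\tilde x_{i,m}-x^*\|\le r(m))\ge3/4$ for all $m\ge\ell$. This property is not random. Let $G_k$ be the event $\|\pi_k-x^*\|\le1/k$. In Steps 1 and 2, the claim is fixed and $k$ is large.

**Step 1: true claims.** Hoeffding's inequality and a union bound show that the following holds except with probability
$$m_ke^{-2R_k/\omega_k^2}\le2^ke^{-2k\omega_k}.$$
For each $\ell\le m\le m_k$, a fraction at least $3/4-1/\omega_k>1/2$ of the runs lie within $r(m)$ of $x^*$. If $G_k$ also holds, the claim is retained.

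Call a run good if it ends within $r(m_k)$ of $x^*$. The ball of radius $2r(m_k)$ around the endpoint of a good run contains a majority of the endpoints. So does the ball of the same radius around $\hat x_i$, by the definition of the robust center. Two majorities intersect, so this ball contains a good endpoint. Hence $\|\hat x_i-x^*\|\le3r(m_k)$, and the ball of the claim contains $x^*$.

**Step 2: false claims.** Distribution functions are right-continuous. Thus there are $m\ge\ell$ and $\varepsilon>0$ such that
$$\mathbb P(\|\tilde x_{i,m}-x^*\|\le r(m)+\varepsilon)\le3/4-\varepsilon.$$
Take $k$ so large that $m\le m_k$, $2/k\le\varepsilon$ and $2/\omega_k\le\varepsilon$. If $G_k$ holds and the claim is retained, the empirical frequency of the displayed event exceeds its probability by at least $1/\omega_k$. This has probability at most $e^{-2k\omega_k}$.

**Step 3: concluding.** The hypothesis of (i) provides a true claim with rate $r$, say the $j$-th claim. Apply Steps 1 and 2 to the first $j$ claims. By Lemmas 1 and 2, the output of stage $k$ is within $6r(m_k)$ of $x^*$, except with probability
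$$\exp(-2^{k/4})+j2^ke^{-2k\omega_k}.$$
This is $O(2^{-Ak})$ for every $A$, which proves (i).

In (ii), Markov's inequality gives the hypothesis of (i) with $r(m)=Cm^{-\alpha/p}$ for a large rational $C$. Since $f$ is bounded, (i) with $A=\alpha$ gives (2). ∎

#### 2.4.4 A solver with the best slope on every round function

On a multimodal function, a solver may converge quickly in a small fraction of its runs and fail in the others. The next theorem covers this case too.

**Theorem 3 (Optimal solver).** *For every countable family $\mathcal S$ of solvers, there is a solver $U$ with the following property, for every round $f$ and every $\alpha>0$. Suppose that some $S\in\mathcal S$ satisfies one of these conditions:*

- *its regret has exponent at least $\alpha$ with positive probability;*
- *its expected regret has exponent at least $\alpha$.*

*Then the regret of $U$ has exponent at least $\alpha$ almost surely, and so does its expected regret.*

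*Proof.* **Step 1: adding restarts.** Let $S\in\mathcal S$ and $\ell\ge1$. Let $Q\subset\mathcal D^\ell$ be a finite union of products of intervals with rational endpoints. Define a solver $S^Q$ as follows. It makes independent runs of $S$ of length $\ell$ until one has $(\tilde x_1,\dots,\tilde x_\ell)\in Q$, and then continues that run forever. It always gives the recommendation of its current run.

The solvers $S$ and $S^Q$ form a countable family. Let $U$ be Replicated UNOPA on this family, with $\lambda_n=\log^2n$.

**Step 2: some solver is reliable.** Fix a rational $0<a<\alpha/p$. We show that some member of the enlarged family eventually satisfies
$$\mathbb P(\|\tilde x_m-x^*\|\le2m^{-a})\ge3/4.\tag{3}$$
Under the second condition, $S$ does, by Markov's inequality.

Under the first condition, let $E$ be the event that a run of $S$ eventually satisfies $\|\tilde x_m-x^*\|\le m^{-a}$. It has positive probability. The events $\{(\tilde x_1,\dots,\tilde x_\ell)\in Q\}$ form an algebra that generates the $\sigma$-field of the trajectory. Hence one of them, say $F$, satisfies $\mathbb P(E\triangle F)\le\mathbb P(E)/10$. It follows that $\mathbb P(F)>0$ and $\mathbb P(E\mid F)\ge8/9$.

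After an a.s. finite delay, the corresponding $S^Q$ follows a run of $S$ conditioned on $F$. With probability at least $8/9$, its error is therefore eventually at most $2m^{-a}$. Fatou's lemma gives (3).

**Step 3: concluding.** By Theorem 2(i), the regret of $U$ is at most a constant times $(\log^2n/n)^{pa}$, except with probability $O(n^{-A})$ for every $A$. The Borel–Cantelli lemma gives exponent at least $pa$ almost surely. The boundedness of $f$ gives the same in expectation. Let $a$ increase to $\alpha/p$. ∎

**Application 1.** Let $\mathcal S$ consist of all polynomial-time solvers described by finite programs in a fixed model of computation. Then every exponent attained by such a solver on a round function is attained by the single solver $U$. This includes the exponents of Section 1.1 on round functions, for all rational tunings of the solvers involved. The solver $U$ is told nothing about the smoothness, the growth, the noise or the local minima.

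## 3 Necessary information and necessary costs

In this section $M\ge2$ is finite. The lower bounds use $d=1$ and additive standard Gaussian noise. Their solvers always evaluate the point $1$ and ignore the answers, so they are specified by their recommendations. Any solver that we do not describe is a copy of solver 1. A solver is *exact* if it eventually recommends $x^*$.

### 3.1 Preliminary

**Lemma 3.** *Consider two instances with the same solvers and with objective functions at uniform distance at most $\eta$. For any portfolio, the probabilities of an event determined by the execution up to $y_n$ differ by at most $\eta\sqrt n/2$.*

*For a selection portfolio, the same holds for two instances with the same function and deterministic solvers whose regrets differ by at most $\eta$ at each index $m\le n$.*

*Proof.* Given the same past, the two laws of the next noisy value are Gaussian with unit variance and means at most $\eta$ apart. By the chain rule, the Kullback–Leibler divergence of the two executions is at most $n\eta^2/2$. Apply Pinsker's inequality. ∎

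We will also need to move an optimum while barely changing the function. Fix $q\ge2$ and put $\chi(u)=\min\{1,(2-|u|/2)_+\}$. Start with $z_1=0$ and $\psi_1(x)=x$.

Suppose that $\psi_k(x)=x-z_k$ near $z_k$. Take $h_k\ge0$ so small that this identity holds on $[z_k-4h_k,z_k+4h_k]\subset\mathcal D$, and that $z_k+h_k<1/2$. Define
$$z_{k+1}=z_k+h_k,\qquad\psi_{k+1}(x)=\psi_k(x)-h_k\,\chi\Big(\frac{x-z_k}{h_k}\Big),$$
with $\psi_{k+1}=\psi_k$ if $h_k=0$. Then $\psi_{k+1}(x)=x-z_{k+1}$ near $z_{k+1}$, so the construction can continue. Set
$$f_k(x)=\int_{-1}^x\operatorname{sign}(\psi_k(s))\,|\psi_k(s)|^{q-1}\,ds.$$

**Lemma 4.** *The points $z_k$ increase to a limit $x^*$, and the functions $f_k$ converge uniformly to a limit $f$. These functions are convex and belong to $\mathcal G(q,q)$, with optima $z_k$ and $x^*$ respectively, and with constants depending only on $q$. Moreover,*
$$\|f_{k+1}-f_k\|_\infty\le4(4h_k)^q.$$
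*For $q=2$, they are strongly convex with Lipschitz derivative, and one may take $c_1=1/4$ and $c_2=1$.*

*Proof.* Each modification takes place where the slope of $\psi_k$ is $1$, and changes that slope by at most $1/2$. Also $\sum_kh_k\le1/2$. Thus the $\psi_k$ converge uniformly, and they and their limit have difference quotients in $[1/2,3/2]$. Their zeros are $z_k$ and $x^*$ respectively. Integration gives the convexity and growth statements.

The integrands of $f_k$ and $f_{k+1}$ differ only on an interval of length $8h_k$. There, both have absolute value at most $(4h_k)^{q-1}$. This gives the displayed bound. ∎

**Construction by stages.** Each lower bound builds one *final instance*. Stage $k$ fixes the recommendations with indices in $(n_{k-1},n_k]$ and, when Lemma 4 is used, the shift $h_k$. The first $n_0$ recommendations equal $1$, where $n_0$ is large enough for all the points used below to lie in $\mathcal D$.

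At each stage, $n_k$ can be taken arbitrarily large, and the perturbation tends to $0$ as $n_k$ grows. We may therefore require that $n_k\ge2^{k^2}$ and that later stages be negligible:
$$|x^*-z_{k+1}|\le e^{-n_k},\qquad\|f-f_{k+1}\|_\infty\le e^{-n_k}.\tag{4}$$

### 3.2 Positions are necessary

For $1/2\le\tau<\infty$, define
$$\varphi_\tau(\alpha)=\begin{cases}\min\{\alpha,1/2\}&\text{if }\alpha\le\tau,\\ \tau&\text{if }\alpha>\tau.\end{cases}$$

**Theorem 4 (The guarantees of selection portfolios).**

*(i) For each $\tau$, some selection portfolio guarantees $\varphi_\tau$ on all bounded functions.*

*(ii) If a selection portfolio guarantees $\varphi$ on the single function $f(x)=x^2$, then $\varphi\le\varphi_\tau$ for some $\tau$.*

For example, suppose that a selection portfolio attains exponent $0.9$ whenever a solver has exponent at least $1$. Then it guarantees only $1/2$ when the best solver has exponent $0.8$. No choice of lag avoids this.

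*Proof.* **Step 1: the portfolio of (i).** At stage $k$, advance each solver to $2^k$ evaluations. For $1\le l\le k$, let $\hat f_{i,l}$ be the average of $2^k$ fresh evaluations at $\tilde x_{i,2^l}$. Let $\hat f_*$ be the least of these averages. Put $\delta_k=k^22^{-k/2}$ and
$$V_i(k)=\#\{l\le k:\hat f_{i,l}-\hat f_*>2^{-\tau l}+2\delta_k\}.$$
Call $i$ *admissible* if $\hat f_{i,k}\le\min_j\hat f_{j,k}+3\delta_k$. Recommend $\tilde x_{i,2^k}$ for an admissible $i$ with the least $V_i(k)$.

The first $k$ stages cost $2^{k(1+o(1))}$ evaluations. Some average of stage $k$ has error above $\delta_k$ with probability at most $M\sigma^2/k^3$. So a.s. all errors are eventually at most $\delta_k$. The regret is then at most $\min_jSR_{j,2^k}+5\delta_k$, which gives the exponent $\min\{\alpha,1/2\}$.

Call $i$ *sound* if eventually $SR_{i,2^l}\le2^{-\tau l}$. If $\alpha>\tau$, a sound solver exists, and hence $\hat f_*\to\inf f$. A sound solver is eventually admissible, because $\tau\ge1/2$, and its count $V_i(k)$ is bounded. For an unsound solver, each of its infinitely many violations is eventually counted, so $V_i(k)\to\infty$. Eventually only sound solvers are chosen, and $\gamma\ge\tau$.

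**Step 2: a reduction for (ii).** If all solvers have regret $m^{-\alpha}$, then $SR_n\ge n^{-\alpha}$. Thus $\varphi(\alpha)\le\alpha$. Let $\tau=\max\{1/2,\sup\varphi\}$. It suffices to show that $\varphi(\alpha)\le1/2$ for each real $\alpha\in(1/2,\tau]$. This also excludes $\tau=\infty$.

**Step 3: the instance.** Choose positive numbers $\alpha_k<\tau$ tending to $\alpha$. At stage $k$, all regrets fixed so far are positive. Extend them provisionally by
$$SR_{1,m}=m^{-\alpha_k},\qquad SR_{2,m}=0\qquad(m>n_{k-1}).$$
Solver 2 is exact, so a.s. $\gamma\ge\tau>\alpha_k$ on this provisional instance.

Take $n_k$ so large that $n_k^{-\alpha_k}$ is below all regrets fixed earlier, and that $SR_{n_k}<n_k^{-\alpha_k}$ with probability at least $1-2^{-k}$. On that event, the output is a recommendation of solver 2 with index in $(n_{k-1},n_k]$.

On this interval, keep the regrets of solver 1 and change those of solver 2 to $2^{-k}n_k^{-1/2}$. By Lemma 3, the final instance satisfies
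$$\mathbb P\big(SR_{n_k}=2^{-k}n_k^{-1/2}\big)\ge1-2^{1-k}.$$
Since $n_k\ge2^{k^2}$, the Borel–Cantelli lemma gives $\gamma\le1/2$ a.s. On the other hand, $\gamma_1=\alpha$. ∎

### 3.3 Matching growth orders are necessary

The remaining lower bounds apply to all portfolios. The first one shows that the factor $p/q$ in Theorem 1 is unavoidable above the validation threshold.

**Theorem 5 (Exact exponent on $\mathcal G(p,q)$).** *Let $q\ge2$ and $0<p\le q$, and put*
$$\Phi(\alpha)=\max\big\{\min\{\alpha,1/2\},\ p\alpha/q\big\}.$$
*One portfolio, independent of $p$ and $q$, guarantees $\Phi$ on $\mathcal G(p,q)$. Conversely, if a portfolio guarantees an unbounded $\varphi$ on $\mathcal G(p,q)$, then $\varphi(\alpha)\le\Phi(\alpha)$ for every $\alpha>1/2$.*

In particular, these classes admit a universal portfolio if and only if $p=q$.

*Proof.* **Step 1: upper bound.** Add UNOPA, run on its own copies of the solvers, as solver $0$. At stage $k$, advance the $M+1$ solvers to $2^k$ evaluations and evaluate each current recommendation $2^k$ times. Choose the least index whose average is within $3\delta_k$ of the best, where $\delta_k=k^22^{-k/2}$.

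As in the previous proof, a.s. the regret is eventually at most $\min_iSR_{i,2^k}+5\delta_k$. This suffices if $p\alpha/q\le1/2$. Otherwise, Theorem 1 gives $SR_{0,2^k}\le\delta_k$ eventually. Solver $0$ is then eventually always chosen, and $\gamma\ge p\alpha/q$.

**Step 2: the functions.** Let $\alpha>1/2$ and $a=\alpha/q$. Use Lemma 4 with $h_k=n_k^{-a}$. Let $T_k$ be the tent function centered at $z_k$, with half-width $h_k/2$ and height
$$\eta_k=\min\{h_k^p,\ 2^{-k}n_k^{-1/2}\}.$$
Put $g_k=f_k+\sum_{l<k}T_l$ and $g=f+\sum_lT_l$.

The tents have disjoint supports, and $T_l(x)\le2^p|x-z|^p$ whenever $z\ge z_{l+1}$. Hence $g_k$ and $g$ belong to $\mathcal G(p,q)$, with optima $z_k$ and $x^*$. As in (4), we require $\|g-g_{k+1}\|_\infty\le e^{-n_k}$.

**Step 3: the solvers.** At stage $k$, consider the provisional instance with function $g_k$ and
$$\tilde x_{1,m}=z_k+m^{-a},\qquad\tilde x_{2,m}=z_k\qquad(m>n_{k-1}).$$
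Solver 2 is exact and $\varphi$ is unbounded, so $\gamma=\infty$ a.s. For large $n_k$, we thus have $|y_{n_k}-z_k|\le h_k/4$ with probability at least $1-2^{-k}$. Keep these recommendations up to $n_k$. Since $\alpha>1/2$, a large $n_k$ also ensures that
$$\|g-g_k\|_\infty\le4^{q+1}n_k^{-\alpha}+\eta_k+e^{-n_k}\le2^{1-k}n_k^{-1/2}.$$

By Lemma 3, the final instance has $|y_{n_k}-z_k|\le h_k/4$, and hence $SR_{n_k}\ge\eta_k/2$, with probability at least $1-2^{1-k}$. Therefore $\gamma\le\max\{pa,1/2\}$ a.s.

Finally, let $m\in(n_{k-1},n_k]$. The point $\tilde x_{1,m}$ lies in $[z_{k+1},z_{k+1}+m^{-a}]$, outside the first $k$ tents. Its regret for $g$ is at most $O(m^{-\alpha})+2e^{-n_k}$, so $\gamma_1\ge\alpha$. ∎

### 3.4 The factor 2 and the $\log(M)$-shift are necessary

**Theorem 6.** *Let $q\ge2$ and $a>1/(2q)$. Suppose that a portfolio satisfies $L_a(y)\le\kappa\min_iL_a(\tilde x_i)$ a.s., for all deterministic solvers and all convex $f\in\mathcal G(q,q)$. Then*
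$$\kappa\ge\big(1+(M-1)2^{1/a}\big)^a.$$
*In particular, if (1) holds with $K\Lambda^a$ in place of $2M^a$, for all rational $a>0$ and all round functions, then $K\ge2$ and $\Lambda\ge M$.*

*Proof.* Put $\lambda=1+(M-1)2^{1/a}$ and $C_i=\lambda^{-ai}$ for $0\le i\le M$. Let $v_i=2^{1/a}/\lambda$ for $1\le i<M$ and $v_M=1/\lambda$, so that $\sum_iv_i=1$. Fix $\varepsilon>0$.

**Step 1: a solver with a small budget.** At stage $k$, consider the provisional instance with function $f_k$ and, for $m>n_{k-1}$,
$$\tilde x_{i,m}=z_k+C_im^{-a}\quad(i<M),\qquad\tilde x_{M,m}=z_k.$$
Solver $M$ is exact, so $n^a|y_n-z_k|\to0$ a.s.

In any execution, some solver $i$ receives at most $v_in$ of the first $n$ evaluations. For large $n=n_k$, there is thus an index $i=i_k$ for which the event
$$E_k=\big\{|y_n-z_k|\le\varepsilon C_Mn^{-a},\text{ and solver $i$ receives at most $v_in$ of the first $n$ evaluations}\big\}$$
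has probability at least $1/(2M)$.

**Step 2: moving the optimum.** Set
$$h_k=C_i(\lambda/n)^a=C_{i-1}n^{-a}.$$
Keep the provisional recommendations on $(n_{k-1},n]$, except that solver $i$ recommends $z_{k+1}$ when $m>v_in$. We claim that
$$|\tilde x_{j,m}-z_{k+1}|\le C_jm^{-a}\qquad(j\le i,\ n_{k-1}<m\le n).\tag{5}$$

- If $j<i$, this follows from $0\le h_k\le C_jm^{-a}$.
- If $j=i<M$ and $m\le v_in$, it follows from $0\le h_k\le2C_im^{-a}$.
- If $j=i=M$ and $m\le v_Mn$, it follows from $h_k\le C_Mm^{-a}$.
- If $j=i$ and $m>v_in$, the left side is zero.

On $E_k$, the portfolio never sees a modified recommendation. So modifying solver $i$ leaves $\mathbb P(E_k)$ unchanged. Since $aq>1/2$, Lemma 4 and (4) give $\sqrt{n_k}\,\|f-f_k\|_\infty\to0$. By Lemma 3, the final instance has $\mathbb P(E_k)\ge1/(2M)-o(1)$.

**Step 3: concluding.** Let $j$ be the smallest index that occurs infinitely often among the $i_k$. Eventually $i_k\ge j$, so (4) and (5) give $L_a(\tilde x_j)\le C_j$.

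By the reverse Fatou lemma, with probability at least $1/(2M)$, infinitely many of the events $E_k$ with $i_k=j$ occur. Since $x^*\ge z_k+h_k$, we then have $L_a(y)\ge C_j(\lambda^a-\varepsilon)$. Hence $\kappa\ge\lambda^a-\varepsilon$, and $\varepsilon$ is arbitrary.

For the last statement, $q$ can be taken arbitrarily large. Thus $K\Lambda^a\ge(1+(M-1)2^{1/a})^a$ for all rational $a>0$. Letting $a\to0$ gives $K\ge2$. Taking $a$-th roots and letting $a\to\infty$ gives $\Lambda\ge M$. ∎

The smaller shift that INOPA obtains in [5] therefore depends on the regularity of its solvers.

### 3.5 The logarithmic overhead is necessary

**Theorem 7.** *Let $\lambda_n>0$ satisfy $\liminf_n\lambda_n/\log n<\infty$. No portfolio satisfies (2) for all positive integers $\alpha$, all solvers, and all strongly convex functions with Lipschitz derivative and interior optimum.*

*Proof.* Suppose that such a portfolio exists. Choose all the $n_k$ in an infinite set on which $\lambda_n=O(\log n)$, and use Lemma 4 with $q=2$. We maintain an integer $\theta$, initially $1$.

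At stage $k$, take $n=n_k$ large and put
$$u=\frac n{\theta\log n},\qquad h=u^{-1/2}.$$
Let $H$ be the provisional instance with function $f_k$ and
$$\tilde x_{1,m}=z_k+h,\qquad\tilde x_{2,m}=z_k\qquad(m>n_{k-1}).$$
Let $E$ be the event $y_n\ge z_k+h/2$. There are two cases.

**Case A: $\mathbb P_H(E)\ge1/2$.** Set $h_k=0$ and keep solver 2 as in $H$. Each run of solver 1 draws an independent positive integer $T$ with $\mathbb P(T\ge m)=\min\{1,u/m\}$. On $(n_{k-1},n]$, it recommends $z_k+h$ while $m\le T$, and $z_k$ afterwards. Thus
$$\mathbb E|\tilde x_{1,m}-z_{k+1}|^2\le h^2u/m=1/m.$$

Condition on all randomness other than the variables $T$ of this stage. This determines the execution in $H$ up to $y_n$, including the lengths $s_1,s_2,\dots$ of the runs, whose sum is at most $n$. The execution with the modified solver is identical if each run has $T$ at least equal to its length. This has conditional probability at least
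$$\prod_l\min\{1,u/s_l\}\ge\prod_le^{-s_l/u}\ge e^{-n/u}=n^{-\theta}.$$
Consequently, with the function $f_k$ and the modified solver,
$$\mathbb E\,SR_n\ge\frac{n^{-\theta}}2\cdot\frac{(h/2)^2}4\ge\frac{n^{-\theta-1}}{32}.\tag{6}$$

**Case B: $\mathbb P_H(E)<1/2$.** Keep the recommendations of $H$ up to $n$ and set $h_k=h$. Solver 1 then recommends $z_{k+1}$ on $(n_{k-1},n]$. We have
$$\|f-f_k\|_\infty\le64h^2+e^{-n},$$
which is at most $n^{-1/2}/2$ for large $n$. By Lemma 3, $E$ fails with probability at least $1/4$ in the final instance. Hence
$$\mathbb E\,SR_n\ge\frac14\cdot\frac{(h/2)^2}4=\frac{\theta\log n}{64n}.\tag{7}$$
After such a stage, increase $\theta$ by one.

**Concluding.** By (4), the final instance has $\mathbb E\,SR_{1,m}=O(1/m)$, whichever cases occur.

If Case B occurs infinitely often, then $\theta\to\infty$, and (7) contradicts (2) for $\alpha=1$.

Otherwise, $\theta$ is eventually constant, $f=f_k$ eventually, and solver 2 is exact. Then (6) holds in the final instance for all large $k$. This contradicts (2) for $\alpha=\theta+2$. ∎

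## 4 Conclusion

On round functions, a portfolio can match its best solver with no assumption on any solver, even when the regret is too small to be measured. Old recommendations are used to reject false claims about rates. The positions of current recommendations limit the harm done by false claims that have not yet been rejected. Without positions, the functions $\varphi_\tau$ are the only maximal guarantees.

The almost sure cost is a factor $2$ on the distance and a $\log(M)$-shift. This pair is optimal when all rates are covered at once. For one fixed $a$, the best constant lies between $(1+(M-1)2^{1/a})^a$ and $2M^a$, and we leave its exact value open. In expectation, the achievable overheads are exactly those with $\lambda_n/\log n\to\infty$.

As in [5], the guarantees are asymptotic for each fixed instance. The time from which they hold depends on the function, the solvers and the enumeration of claims, and it can be very large. We have counted evaluations rather than computation time, and we make no experimental claim. Further work includes practical choices of the pilot and of the claims, and functions with several global optima.
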